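# A Short Regret Proof for Encrypted Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** HELBA, due to Garcelon, Perchet and Pirotta, is a linear contextual bandit algorithm that runs on homomorphically encrypted data and has regret $\widetilde O(d\sqrt T)$. We give a short, self-contained proof of its regret bound, with explicit constants. The encrypted inverse, square root and maximum all approximate from below. As a result, the regret can be charged directly to the statistic that the algorithm computes for its update test, and one determinant inequality per batch finishes the proof.

## 1 INTRODUCTION

A recommender that works under homomorphic encryption (HE) can learn from its users without reading their data. The price is that it can only add and multiply. The algorithm HELBA of Garcelon, Perchet and Pirotta (2021), hereafter GPP, therefore replaces the inverse, square root and argmax of an optimistic linear bandit by polynomial iterations. It also refreshes its estimate only when a trace test or a geometric clock asks for it.

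The main theorem of GPP (Thm. 8) shows that these changes preserve the usual regret rate. Its proof converts the approximate bonus into the exact bonus of the last update, converts that into the bonus of a learner that updates at every round, and applies the elliptical potential lemma. With the resulting error terms, this takes nineteen auxiliary statements and several imported theorems. We ask:

> *Can the regret of HELBA be read directly from the quantities it computes?*

**Contributions.** **1)** We prove the theorem with two lemmas and one proposition. Only elementary linear algebra and Ville's inequality are taken as known. **2)** We keep the sign of the approximation errors, where GPP keep their size. This removes the perturbation analysis of the trace test and the case analysis of the argmax. We also need neither a comparison of stale and current norms nor the round-by-round potential lemma. **3)** We obtain numerical constants for $d\ge2$ and $T\ge2\lambda d$, where $\lambda$ is the regularizer, and constants independent of $T$ otherwise. Two examples show that neither condition can be dropped if the constants are to be universal.

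**Related work.** The standard analysis of rare switching, which GPP follow, is that of Abbasi-Yadkori et al. (2011). Calandriello et al. (2020) adapted it to trace tests.

The closest argument to ours is due to Zhou (2026), for a differentially private algorithm. He observes that the trace statistic is the quantity appearing in the regret, bounds it by a constant per batch, and then counts batches. For HELBA this gives a leading term $\sqrt{TM_T}$, where $M_T$ is the number of batches, which is too large when the clock is fast. We skip the count and charge each batch to its own log-determinant increment, as in Lemma 29 of Ruan et al. (2020). Paying trivially for a few exceptional rounds is also a known device (Lattimore and Szepesvári, 2020, Ex. 19.3).

The remaining ingredients are known, and we reprove them:

- the mixture martingale (Abbasi-Yadkori et al., 2011);
- the residual identity for the inverse iteration (Schulz, 1933);
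- the link between sign and square-root iterations (Higham, 1997);
- the convergence estimate for the comparison polynomial (Cheon et al., 2020);
- the inequality $\det(I+P)\ge1+\operatorname{Tr}P$, which GPP use only to count batches.

## 2 HOMOMORPHIC ROUTINES

As in GPP, encrypted additions and multiplications are taken to be exact. We may thus describe everything through decrypted values. Let $f(x)=(3x-x^3)/2$, and let $f_k$ be its $k$-fold composition. HELBA uses four routines.

- *Inverse* of $V$, with $\lambda I\preceq V\preceq cI$. Start from $X_0=I/c$, $Y_0=V/c$, and iterate $X_{k+1}=X_k(2I-Y_k)$, $Y_{k+1}=(2I-Y_k)Y_k$. Return $X_k$.
- *Comparison* of $x\in[-1,1]$ with $0$. Return $h(x)=(1+f_k(x))/2$. It has *accuracy* $(\gamma,e)$ if $|h(x)-\mathbf 1\{x>0\}|\le e$ whenever $\gamma\le|x|\le1$.
- *Square root* of $z\in(0,c]$. Start from $q_0=z/c$, $v_0=q_0-1$, and iterate $q_{k+1}=q_k(1-v_k/2)$, $v_{k+1}=v_k^2(v_k-3)/4$. Return $Q=\sqrt c\,q_k$.
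- *Maximum* of $p_1,\dots,p_K\in[0,1]$. Start from $m=p_1$. For $a=2,\dots,K$, replace $m$ by $\frac{m+p_a}2+\frac{m-p_a}2f_k(m-p_a)$.

**Lemma 1.** *After $k$ iterations:*

- *(a) $0\preceq X_k\preceq V^{-1}$ and $\|V^{-1}-X_k\|\le\lambda^{-1}(1-\lambda/c)^{2^k}$;*
- *(b) $h\ge1/2$ on $[0,1]$, and $|h(x)-\mathbf 1\{x>0\}|\le\exp(-(3/2)^k|x|)$;*
- *(c) $0\le\sqrt z-Q\le\sqrt c\,(2/3)^k$;*
- *(d) $m\in[0,1]$ and $0\le\max_ap_a-m\le K(2/3)^k$.*

The proof is in App. A. In particular, logarithmically many iterations achieve each accuracy required below.

## 3 CONTEXTUAL BANDIT MODEL

At round $t$, features $s_{t,a}\in\mathbb R^d$, $a\in[K]$, are presented. They may depend on the past. An arm $a_t$ is played, and we write $s_t=s_{t,a_t}$. The reward is $r_t=\langle\theta^\star,s_t\rangle+\xi_t$. The regret is
$$R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_a\langle\theta^\star,s_{t,a}-s_t\rangle .$$
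We make the same assumption as GPP.

**Assumption 2.** *We have $\|\theta^\star\|_2\le S$ and $\|s_{t,a}\|_2\le L$, with $L\ge1$. The reward of every arm lies in $[-1,1]$. Given the past, the current features and $a_t$, the noise $\xi_t$ is centered and $\sigma$-subGaussian.*

Mean rewards then lie in $[-1,1]$, so $\Delta_t\le2$. We write $\|s\|_A^2=s^\top As$ and
$$V_n=\lambda I+\sum_{l<n}s_ls_l^\top,\qquad g_n=\sum_{l<n}r_ls_l,\qquad B=L\sqrt{\lambda^{-1}+\lambda^{-1/2}},\qquad \ell=\ln\Big(1+\frac{L^2T}{\lambda d}\Big).$$
The AM–GM inequality for the eigenvalues gives
$$\det V_n\le\lambda^d\big(1+L^2n/(\lambda d)\big)^d.\tag{1}$$

## 4 THE ALGORITHM HELBA

The parameters are $\lambda,C,\eta>0$ and $\delta\in(0,1)$. During round $t$, let $\tau\le t$ be the time of the last update, with $\tau=1$ initially. Put
$$\varepsilon=\frac{L}{\tau^{3/2}\sqrt{\lambda+L^2\tau}}\le\frac1{\tau^2},\qquad
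\beta_t=\tau^{-1/2}+S\sqrt\lambda+\sigma\sqrt{d\ln\Big(\Big(1+\frac{L^2\tau}\lambda\Big)\frac{\pi^2t^2}{6\delta}\Big)} .$$

**Step ❶: Estimate.** At an update, the algorithm inverts $V_\tau$ with $c=\lambda d+L^2\tau$ and accuracy $\varepsilon/L^2$. It stores the result $A$ and the estimate $\omega=Ag_\tau$. Initially $A=I/\lambda$ and $\omega=0$. By Lemma 1(a),
$$0\preceq A\preceq V_\tau^{-1}\preceq A+\varepsilon L^{-2}I,\qquad\text{so}\qquad\|s_{t,a}\|_A\le B.\tag{2}$$

**Step ❷: Index.** For each arm, it computes a square root $Q_a$ of $z_a=\|s_{t,a}\|_A^2+\varepsilon$, with $c=B^2+\varepsilon$ and accuracy $1/t$. The index is
$$\rho_a=\langle\omega,s_{t,a}\rangle+\beta_t(Q_a+1/t).$$

**Step ❸: Action.** It rescales the indexes to $p_a=(\rho_a+1)/D_t$, where $D_t=2+2\beta_t(2/t+\sqrt\varepsilon+B)$. With $e_t=1/(4.1t)$, it computes their maximum $m$ with accuracy $e_t$, and then $b_a=h(p_a-m)$ with accuracy $(e_t,e_t)$. The user plays any arm with $b_a\ge1/(4t)$, or an arbitrary arm if there is none.

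Suppose that all $p_a$ lie in $[0,1]$. Since $m\le\max_ap_a$, an arm of largest index has $b_a\ge1/2$ and qualifies. Any qualifying arm has $b_a>e_t$, hence $p_a>m-e_t\ge\max_{a'}p_{a'}-2e_t$. Therefore
$$\max_a\rho_a-\rho_{a_t}\le D_t/(2t).\tag{3}$$

**Step ❹: Update Test.** At the end of round $t$, let
$$U=\sum_{\tau<l<t}\|s_l\|_A^2,\qquad N=\max\{C,B^2(t-1-\tau)\}.$$
By (2), $(U-C)/N\in[-1,1]$. The test *fires* if $h((U-C)/N)>0.45$, where $h$ has accuracy $(1/(4tN),0.45)$. By the definition of accuracy,
$$U\ge C-\tfrac14\ \text{ if the test fires},\qquad U\le C+\tfrac14\ \text{ otherwise}.\tag{4}$$
If the test fires or $t\ge(1+\eta)\tau$, the algorithm sets $\tau=t$ and repeats Step ❶.

**Conventions.** This is Algorithm 4 of GPP, with its misprints resolved as follows.

- Each routine may use any number of iterations that guarantees its target accuracy. One printed depth for Step ❸ is doubly logarithmic, which cannot suffice because $|f_k(x)|\le(3/2)^k|x|$.
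- The factor $(m-p_a)/2$ in the maximum routine is printed there with a plus sign.
- For $D_t$ and for the accuracy of the test, their pseudocode and analysis differ. We follow the analysis.
- The maximum with $C$ in $N$ keeps the comparison inside its domain, and agrees with their convention for empty sums.

## 5 THEORETICAL GUARANTEES

Fix $T\ge d$ and let
$$\beta^\star=1+S\sqrt\lambda+\sigma\sqrt{d\Big(\ell+\ln\frac{\pi^2T^2}{6\delta}\Big)}.$$
Put $T_0=1$ if $d\ge2$, and $T_0=\delta^{-1/2}$ if $d=1$. We first bound the regret of one round, in the norm that the algorithm itself uses (App. B).

**Lemma 3.** *Under Asm. 2, with probability at least $1-\delta$, for all $T_0\le t\le T$,*
$$\Delta_t\le1.25\,\beta^\star\Big(2\|s_t\|_A+\frac7\tau+\frac Bt\Big).$$

Next we sum over batches. Let $t_0=1$, let $t_1<\dots<t_{M_T-1}$ be the update times before $T$, and put $t_{M_T}=T$. Batch $j$ consists of the rounds $t_j<t\le t_{j+1}$. These use $\tau=t_j$ and a common matrix $A_j$. Removing the last two rounds of the batch leaves
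$$I_j=\{t:\ t_j<t\le t_{j+1}-2\}.$$

**Proposition 4.** *On every run, $|I_j|\le\eta t_j$ and*
$$\sum_j\sum_{t\in I_j}\|s_t\|_{A_j}^2\le(1.25+C)\,d\ell .\tag{5}$$
*If $C>1/4$, then also*
$$M_T\le1+\frac{d\ell}{\ln(3/4+C)}+\frac{\ln T}{\ln(1+\eta)}.\tag{6}$$

The regret bound follows by Cauchy–Schwarz.

**Theorem 5.** *Under Asm. 2, for all $\lambda,C,\eta>0$, $\delta\in(0,1)$ and $T\ge d$, with probability at least $1-\delta$,*
$$R_T\le1.25\,\beta^\star\Big(2\sqrt{(1.25+C)\,dT\ell}+B\ln T+7\eta M_T\Big)+4M_T+2T_0 .$$

The first term is the cost of learning with rare updates. The next two collect all approximation errors, and the last two pay for discarded rounds. Simplifying gives the statement of GPP.

**Corollary 6 (Thm. 8 of GPP).** *On the same event, whenever the right-hand side is defined,*
$$\begin{aligned}R_T\le{}& C_1\beta^\star\Big(\sqrt{(1.25+C)\,dT\ln\frac{TL}{\lambda d}}+\frac{L^{3/2}}{\sqrt\lambda}\ln T\Big)\\&+C_2\beta^\star M_T\max\Big\{\sqrt L+\frac\eta{\sqrt L},\ \eta^2+\frac L{(\lambda+L^2)^{3/2}}\Big\}.\end{aligned}\tag{7}$$
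*One can take $C_1=6$ and $C_2=15$ if $d\ge2$ and $T\ge2\lambda d$. In all cases one can take $C_1=6$ and $C_2=15+4\lambda d+2\delta^{-1/2}$.*

The last three statements are proved in App. C.

## 6 DISCUSSION

**Range of parameters.** The proof in GPP assumes $\lambda\ge L^2$ (their Lemma 20). We avoid this because the rounds in which the trace can overshoot are discarded. Theorem 5 does not use (6), so it also needs no relation between $C$ and $\eta$.

**Number of batches.** When $C'=C-L\eta/\sqrt{\lambda+L^2}>1/4$, Prop. 7 of GPP states (6) with first denominator $2\ln(3/4+C')$. Their argument does not produce the factor $2$, and we do not claim it. This does not affect the theorem. Their expression is at least half of the bound (6), so (7) holds with their expression in place of $M_T$ once $C_2$ is doubled.

**Universal constants.** The main text of GPP asserts that constants exist, and their appendix calls them universal. Universality fails in two cases. For short horizons, $\ln(TL/(\lambda d))$ can vanish while the regret is linear; Theorem 5 has $\ell$ in its place. For $d=1$, the radius $\beta_t$ contains $\ln(1/\delta)$ where $2\ln(1/\delta)$ is needed. App. D gives an example of each.

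## 7 CONCLUSION

Outside two rounds per batch, the update test of HELBA already sums the squared norms that control its regret. Since the encrypted inverse never exceeds the true one, this sum is paid for by the growth of the determinant, with no error term. Like GPP, we have ignored the rounding noise of the encryption scheme. Including it is left open.

# Appendix

## A APPROXIMATION FROM BELOW (Proof of Lemma 1)

(a) All iterates are polynomials in $V$. By induction $Y_k=VX_k$, and $I-Y_{k+1}=(I-Y_k)^2$. Hence
$$V^{-1}-X_k=V^{-1}(I-V/c)^{2^k}.$$
The claims follow by diagonalizing $V$.

(b) For $x\in[0,1]$ we have $(1-x)(1+x/2)^2=1-\frac34x^2-\frac14x^3\le1$. Thus
$$0\le1-f(x)=(1-x)^2(1+x/2)\le(1-x)^{3/2}.$$
So $f$ maps $[0,1]$ into itself, and $0\le1-f_k(x)\le(1-x)^{(3/2)^k}\le\exp(-(3/2)^kx)$. As $f_k$ is odd, this gives (b). Since $ue^{-u}\le1$, it also gives
$$0\le xf_k(x)\le|x|\le xf_k(x)+(2/3)^k\qquad(|x|\le1).\tag{8}$$

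(c) Put $y=\sqrt{z/c}$. The identities
$$f(u)=u\Big(1-\frac{u^2-1}2\Big),\qquad f(u)^2-1=\frac{(u^2-1)^2(u^2-4)}4$$
show by induction that $q_k=yf_k(y)$ and $v_k=f_k(y)^2-1$. Apply (8) to $y$.

(d) We have $\max\{m,p_a\}=\frac{m+p_a}2+\frac{|m-p_a|}2$. By (8), each step returns a value between the mean and the maximum of $m$ and $p_a$, within $(2/3)^k$ of the latter. Conclude by induction on $a$. ∎

## B REGRET OF ONE ROUND (Proof of Lemma 3)

*Noise.* Let $Z_n=\sum_{l<n}\xi_ls_l$. For each $w\in\mathbb R^d$, subGaussianity makes $\exp\big(\langle w,Z_n\rangle/\sigma-\frac12\|w\|_{V_n}^2\big)$ a supermartingale. Integrating over $w$ shows that
$$W_n=(\lambda^d/\det V_n)^{1/2}\exp\big(\|Z_n\|_{V_n^{-1}}^2/(2\sigma^2)\big)$$
is a supermartingale with $W_1=1$. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. By (1), with probability at least $1-\delta$,
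$$\|Z_n\|_{V_n^{-1}}^2\le\sigma^2\big(d\ln(1+L^2n/\lambda)+2\ln(1/\delta)\big)\quad\text{for all }n.$$
Work on this event and fix $T_0\le t\le T$. The choice of $T_0$ ensures that $2\ln(1/\delta)\le d\ln(\pi^2t^2/(6\delta))$.

*Estimate.* Write $V=V_\tau$. Since $g_\tau=(V-\lambda I)\theta^\star+Z_\tau$,
$$\omega-\theta^\star=(A-V^{-1})g_\tau-\lambda V^{-1}\theta^\star+V^{-1}Z_\tau .$$
By (2), the first term has $V$-norm at most $\sqrt{\lambda+L^2\tau}\cdot\varepsilon L^{-2}\cdot L\tau=\tau^{-1/2}$. The second has $V$-norm at most $S\sqrt\lambda$, and the third was just bounded. Hence $\|\omega-\theta^\star\|_V\le\beta_t$.

*Optimism.* By (2), $\|s_{t,a}\|^2_{V^{-1}}\le z_a$, so $|\langle\omega-\theta^\star,s_{t,a}\rangle|\le\beta_t\sqrt{z_a}$. Also $\sqrt{z_a}-1/t\le Q_a\le\sqrt{z_a}$. Thus every arm satisfies
$$0\le\rho_a-\langle\theta^\star,s_{t,a}\rangle\le\beta_t\big(2\|s_{t,a}\|_A+2\sqrt\varepsilon+1/t\big).$$
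In particular $p_a\in[0,1]$, so (3) applies and
$$\Delta_t\le\frac{D_t}{2t}+\beta_t\big(2\|s_t\|_A+2\sqrt\varepsilon+1/t\big)\le\max\{1,\beta_t\}\Big(2\|s_t\|_A+\frac7\tau+\frac Bt\Big).$$
The last step uses $D_t/2\le\max\{1,\beta_t\}(4+B)$, $\sqrt\varepsilon\le1/\tau$ and $1/t\le1/\tau$.

Finally, $d\le T$ gives $\ln(1+L^2\tau/\lambda)\le\ell+\ln T\le\ell+\frac12\ln\frac{\pi^2T^2}{6\delta}$. Hence $\max\{1,\beta_t\}\le\sqrt{3/2}\,\beta^\star\le1.25\,\beta^\star$. ∎

## C BATCHES AND REGRET OF HELBA

### C.1 One Inequality per Batch (Proof of Prop. 4)

Let
$$u_j=\sum_{t\in I_j}\|s_t\|_{A_j}^2\ \le\ U_j=\sum_{t_j<t<t_{j+1}}\|s_t\|_{A_j}^2 .$$
The matrix $P=V_{t_j}^{-1/2}(V_{t_{j+1}}-V_{t_j})V_{t_j}^{-1/2}$ is positive semidefinite, and $\operatorname{Tr}P\ge U_j$ because $V_{t_j}^{-1}\succeq A_j$. Expanding the product over the eigenvalues of $P$ gives
$$\frac{\det V_{t_{j+1}}}{\det V_{t_j}}=\det(I+P)\ge1+\operatorname{Tr}P\ge1+U_j.$$
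Telescoping and using (1),
$$\sum_j\ln(1+U_j)\le d\ell.\tag{9}$$

If $I_j$ is nonempty, no update took place at round $t_{j+1}-1$, and the statistic tested at that round was $u_j$. Hence $|I_j|\le\eta t_j$ and, by (4), $u_j\le C+1/4$. Both bounds are trivial if $I_j$ is empty. Therefore
$$u_j\le(1+u_j)\ln(1+u_j)\le(1.25+C)\ln(1+U_j),$$
and (9) gives (5).

If the test fires at round $t_{j+1}$, then $U_j\ge C-1/4$ by (4). When $C>1/4$, (9) allows this at most $d\ell/\ln(3/4+C)$ times. Every other update multiplies $\tau$ by at least $1+\eta$. This gives (6). ∎

### C.2 Regret Bound (Proof of Thm. 5)

The rounds $t\le T_0$ and the last two rounds of each batch cost at most $2T_0+4M_T$ in total. Every other round lies in some $I_j$, and Lemma 3 applies to it. By Prop. 4 and Cauchy–Schwarz,
$$\sum_j\sum_{t\in I_j}\Big(2\|s_t\|_{A_j}+\frac7{t_j}+\frac Bt\Big)\le2\sqrt{(1.25+C)\,dT\ell}+7\eta M_T+B\ln T .\qquad∎$$

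### C.3 Simplifying the Bound (Proof of Cor. 6)

The maximum in (7) is at least $\max\{1,\eta\}$, and $\beta^\star,M_T\ge1$. If $T<2\lambda d$, the bound $R_T\le2T<4\lambda d$ suffices.

Let $T\ge2\lambda d$. The terms $8.75\,\beta^\star\eta M_T+4M_T+2T_0$ are covered by $C_2=13+2T_0$. Let $G$ be the square root of $(1.25+C)\,dT\ln\frac{TL}{\lambda d}$, so that $G\ge0.9\sqrt T$. With $x=T/(\lambda d)\ge2$ we have $1+xL^2\le(xL)^2$, hence
$$\sqrt{(1.25+C)\,dT\ell}\le\sqrt2\,G.$$
Next, $B\le L\lambda^{-1/2}+L\lambda^{-1/4}$. The second summand is at most $L^{3/2}\lambda^{-1/2}$ if $\lambda\le L^2$, and at most $\lambda^{1/4}\le T^{1/4}$ otherwise. Since $T^{1/4}\ln T\le1.5\sqrt T$,
$$B\ln T\le2L^{3/2}\lambda^{-1/2}\ln T+1.7\,G.$$
As $1.25\,(2\sqrt2+1.7)<6$, we may take $C_1=6$. ∎

## D LIMITS OF UNIVERSAL CONSTANTS

These examples are not needed for the proof. Both have $K=2$ and $L=S=C=\eta=1$, so that $\tau\ge(t-1)/2$ at every round. In both, (6) gives $M_T=O(\ln T)$.

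**Short horizons.** Take $d=2$, $\lambda=T/2$, $\sigma=1$, $\delta=1/2$ and zero noise. The features are $0$ and a unit vector $v$, and $\theta^\star=-v/4$. The event of App. B holds surely, so (3) applies.

Since $V_\tau\preceq3\lambda I$ and $\beta_t\ge\sqrt\lambda$, the index of $v$ is at least $-1/4+1/\sqrt3>0.3$. For $t\ge T/2$, the index of $0$ and the tolerance in (3) are $o(1)$ as $T\to\infty$. So $v$ is played in all these rounds, and $R_T\ge T/8$. With fixed constants, the right-hand side of (7) is $O(\sqrt T\ln T)$.

**Dimension one.** Take $d=\lambda=1$, $\theta^\star=1/20$, $T=n^2$ and $\delta=2^{-n-1}$. The noises are independent and uniform on $\{\pm1/2\}$, so $\sigma=1/2$. The two features are $(1,1)$ for $t\le n$, then $(0,0)$ for $n<t\le3n$, and $(0,1)$ afterwards.

With probability $2^{-n}>\delta$, the first $n$ noises are negative. On this event, consider a round $t>3n$ before which feature $1$ has not been played again. Its index is
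$$-0.45+\tfrac12\sqrt{\ln2}+o(1)<-0.03,$$
while the index of $0$ is nonnegative and $o(1)$. Both rescaled indexes lie in $[0,1]$, and the tolerance in (3) is $o(1)$. So for large $n$, feature $1$ is never played again, and $R_T=(n^2-3n)/20$. With fixed constants, the right-hand side of (7) is $O(n^{3/2}\sqrt{\ln n})$.
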